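\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\K{\mathcal{K}}
\def\U{\mathcal{U}}
\def\B{\mathcal{B}}
\def\cS{\mathcal{S}}
\def\Oh{\mathcal{O}}
\def\T{^{\rm T}}
\def\spec{^{\rm sp}}
\def\eps{\varepsilon}
\def\be{\mathbf{e}}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lin}{span}
\DeclareMathOperator{\diag}{diag}

\title{\bf How Well Conditioned Can\\ a Sign-Invariant Linear Program Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\small {\bf Abstract.\quad}
We bound from below the Cheung--Cucker condition number $\K(A,b,c)$ of a
linear program with $m$ equations and $n>m$ variables, drawn from an
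arbitrary sign-invariant distribution and conditioned on having a unique
optimal basis. For the $\|\ \|_{12}$ norm, the expectation of $\ln\K$ is at
least $\ln\max\{m^2,n\sqrt m\}-\Oh(1)$. An example attains this bound within
$\ln\ln(\ell+2)+\Oh(1)$ whenever $\ell=\min\{m,n-m\}$ satisfies
$\ell^3\ln(\ell+2)\le n$. If the columns are i.i.d., then the expectation is
at least $\ln((n-m)m^{3/2})-\Oh(1)$, whatever their law, and this is sharp
for $n\ge2m$.}
\end{quote}

\section{Introduction}

Let $A\in\R^{m\times n}$, $b\in\R^m$ and $c\in\R^n$, with $n>m\ge1$, be the
data of the linear program
\begin{equation}\tag{P}
 \min\ c\T x\qquad{\rm s.t.}\quad Ax=b,\quad x\ge0 .
\end{equation}
The condition number $\K(A,b,c)$ of Cheung and Cucker~\cite{CC1} is large
when a small relative change in the data can alter the optimal basis of~(P).
Its logarithm enters their bounds for the precision and the cost of computing
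an optimizer~\cite{CC2}. For Gaussian data conditioned on solvability, the
expectation of $\ln\K$ was bounded by $\Oh(n)$ in~\cite{CC1} and by
\begin{equation}\label{eq:source}
 \tfrac54\ln(m+1)+\tfrac32\ln(n+1)+\Oh(1)
\end{equation}
in~\cite{CC3}.

The main step in~\cite{CC3} removes the conditioning by changing the signs of
the variables. It is carried out for all distributions that are invariant
under these changes, a type of model familiar from the average analysis of
the simplex method~\cite{AM,Todd}. This class is very large: any generic
program gives a member of it once its signs are randomized. One may therefore
ask how far~\eqref{eq:source} can be lowered when the distribution, too, may
be chosen. The question amounts to an extremal one. How well conditioned can
the typical basis of a matrix be, together with all its neighbors?

The lower bounds we know of in this area are of a different kind. Cheung,
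Cucker and Hauser~\cite{CCH} determine the tail decay of a condition number
for conic feasibility under a specific law. Friedlander~\cite{Fr} studies the
stability radius of an optimal vertex of a $0/1$ polytope under Gaussian
costs, with sharp results for the assignment problem. For a single square
matrix with i.i.d.\ entries, the least singular value is bounded from above
in~\cite{RV,Tat}, and in the subgaussian case its small ball probability is
determined in~\cite{SSS}. Closest to us is a theorem of Gregoratti and
Maran~\cite{GM}: every square matrix with i.i.d.\ rows satisfies
$\liminf_{\eps\to0}\Prob\{\sigma_{\min}<\eps\}/\eps>0$. That statement is not
uniform in the law or in the dimension.

We prove a lower bound for all sign-invariant distributions
(Theorem~\ref{th:all}) and a stronger one for those with i.i.d.\ columns
(Theorem~\ref{th:iid}). Neither assumes a density or any moment. The second
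shows that, for $2m\le n\le e^m$, no law of i.i.d.\ columns improves on the
Gaussian expectation by more than a constant. Outside the i.i.d.\ class one
can do better. When $n\ge m^3\ln(m+2)$, arranging the dual constraints in
bundles of equally spaced parallel hyperplanes saves a factor of almost $m$
in $\K$, and nearly attains the first bound (Theorem~\ref{th:example}).

\section{Statement of the Main Results}

We follow the setting of~\cite{CC3}. Write $d=(A,b,c)$, let $a_j$ be the
$j$th column of $A$, and put
\[
 X_j=\begin{pmatrix}c_j\\a_j\end{pmatrix}\in\R^{m+1},\qquad
 X=[X_1,\dots,X_n],\qquad
 M_d=\begin{pmatrix}c\T&0\\A&b\end{pmatrix}.
\]
We call $X_1,\dots,X_n$ the \emph{columns} of $d$. A set of indices used as a
subscript selects columns or coordinates. Let $\B$ be the family of
$m$-element subsets of $\{1,\dots,n\}$. A set $B\in\B$ is an \emph{optimal
basis} if $A_B$ is invertible, $A_B^{-1}b\ge0$ and
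$A\T A_B^{-{\rm T}}c_B\le c$. Let $\U$ be the set of triples with exactly one
optimal basis.

The Euclidean norm is denoted by $|\cdot|$. We let $\|d\|_{12}$ be the
largest Euclidean norm of a column of $M_d$, and $\|d\|_{22}$ the spectral
norm of $M_d$. For $d\in\U$,
\[
 \K(d)=\frac{\|d\|_{12}}{\min\{\|d-d'\|_{12}: d'\in\partial\U\}} .
\]
The same quotient for the norm $\|\ \|_{22}$ is denoted by $\K\spec(d)$.

\begin{definition}
A triple is \emph{generic} if all $m\times m$ submatrices of $[A,b]$ and all
$(m+1)\times(m+1)$ submatrices of $X$ are invertible. A distribution of
triples is \emph{sign-invariant} if it is concentrated on generic triples and
is unchanged when any one of $X_1,\dots,X_n$ is replaced by its negative.
\end{definition}

These are the $\mathfrak G_n$-invariant distributions of~\cite{CC3}.
Throughout, $n>m\ge1$, the letter $C$ stands for absolute constants that may
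differ from one occurrence to the next, and
\[
 \Phi=\max\{m^2,\ n\sqrt m\}.
\]

\begin{theorem}\label{th:all}
Every sign-invariant distribution satisfies
\[
 \E\big(\K(d)^{-1/2}\mid d\in\U\big)\le\Big(\frac{32}{\Phi}\Big)^{1/2},\qquad
 \E\big(\K\spec(d)^{-1/2}\mid d\in\U\big)\le\Big(\frac{46}{n^{3/2}}\Big)^{1/2}.
\]
Consequently,
\[
 \E(\ln\K(d)\mid d\in\U)\ge\ln\frac{\Phi}{32},\qquad
 \E(\ln\K\spec(d)\mid d\in\U)\ge\ln\frac{n^{3/2}}{46}.
\]
\end{theorem}

\begin{theorem}\label{th:iid}
{\rm(i)} Every sign-invariant distribution with i.i.d.\ columns satisfies
\[
 \E(\ln\K(d)\mid d\in\U)\ge\ln(n-m)+\tfrac32\ln m-20
\]
and, for all $t\ge(n-m)m^{3/2}$,
\[
 \Prob\{\K(d)\ge t\mid d\in\U\}\ge10^{-6}\,\frac{(n-m)m^{3/2}}{t}.
\]
{\rm(ii)} Both bounds are sharp, up to their constants, for $n\ge2m$. Namely,
let the columns be independent and uniform in the unit ball, and let $b$ be
an independent copy of $a_1$. Then the expectation above is at most
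$\ln n+\frac32\ln m+C$ and the probability is at most $Cnm^{3/2}/t$.
\end{theorem}

\begin{theorem}\label{th:example}
Let $\ell=\min\{m,n-m\}$ and assume that $n\ge\ell^3\ln(\ell+2)$.

\noindent{\rm(i)} There is a sign-invariant distribution for which
\begin{align*}
 \E(\ln\K(d)\mid d\in\U)&\le\ln\Phi+\ln\ln(\ell+2)+C,\\
 \E(\ln\K\spec(d)\mid d\in\U)&\le\tfrac32\ln n+\ln\ln(\ell+2)+C.
\end{align*}
{\rm(ii)} There is a sign-invariant distribution for which
\[
 \Prob\{\K(d)\le C\Phi\ \text{ and }\ \K\spec(d)\le Cn^{3/2}\mid d\in\U\}
 \ge\tfrac12 .
\]
Both distributions have densities. Their columns can be chosen to be
independent or, alternatively, exchangeable.
\end{theorem}

\begin{remark}\label{rem:gauss}
For Gaussian data a routine union bound, recorded in \S\ref{sec:average},
gives
\begin{equation}\label{eq:gauss}
 \E(\ln\K(d)\mid d\in\U)\le\ln\big(nm\sqrt{m+\ln n}\big)+C .
\end{equation}
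So Gaussian data attain the bound of Theorem~\ref{th:iid} on the expectation,
up to a constant, when $2m\le n\le e^m$. On the other hand, when
$n\ge m^3\ln(m+2)$, the expectation for any law of i.i.d.\ columns exceeds
that in Theorem~\ref{th:example}(i) by at least $\ln m-\ln\ln(m+2)-C$. In
particular, neither independence nor identical distribution can be dropped
from Theorem~\ref{th:iid}.
\end{remark}

\begin{remark}
In the range of Theorem~\ref{th:example}, part~(ii) shows that the first two
inequalities of Theorem~\ref{th:all} are sharp up to constant factors. We do
not know whether the term $\ln\ln(\ell+2)$ in part~(i) is necessary. Nor do
we determine the optimum when $m$ and $n-m$ are comparable and the columns
are not i.i.d. For $n=2m$ our results place the infimum of
$\E(\ln\K(d)\mid d\in\U)$ between $2\ln m-C$ and $\frac52\ln m+C$.
\end{remark}

\section{Proof of the Main Results}

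\subsection{Averaging over the bases}\label{sec:average}

The distances from an $s\times s$ matrix $S$ to the singular matrices, in the
norms $\|\ \|_{12}$ and $\|\ \|_{22}$, are
\[
 \rho(S)=\min_{z\ne0}\frac{|Sz|}{\|z\|_1},\qquad
 \sigma(S)=\min_{z\ne0}\frac{|Sz|}{|z|}.
\]
For invertible $S$ we have $1/\rho(S)=\max_{|v|=1}\|S^{-1}v\|_1$. If
$\delta(S)$ is the least distance from a column of $S$ to the span of the
other columns, then
\begin{equation}\label{eq:rho}
 \frac{\delta(S)}s\le\rho(S)\le\sigma(S)\le\delta(S),\qquad
 \sigma(S)\le\sqrt s\,\rho(S).
\end{equation}
For $B\in\B$ let $\cS_B(d)$ consist of the $n+1$ matrices
\[
 A_B,\qquad [A_{B\setminus\{i\}},b]\quad(i\in B),\qquad
 X_{B\cup\{j\}}\quad(j\notin B).
\]
Let $h_B(d)$ and $h_B\spec(d)$ be the minima of $\rho$ and of $\sigma$ over
$\cS_B(d)$, and put
\[
 \kappa_B(d)=\frac{\|d\|_{12}}{h_B(d)},\qquad
 \kappa_B\spec(d)=\frac{\|d\|_{22}}{h_B\spec(d)}.
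\]
By~\eqref{eq:rho},
\begin{equation}\label{eq:compare}
 1\le\kappa_B(d)\le\sqrt{m+1}\,\kappa_B\spec(d).
\end{equation}

Let $\U_B$ be the set of triples whose only optimal basis is $B$. We use two
results of Cheung and Cucker. First, $\K=\kappa_B$ and
$\K\spec=\kappa_B\spec$ on $\U_B$~\cite[Theorem~2]{CC1}. Second, $h_B$ and
$h_B\spec$ are unchanged by sign changes of the columns, and exactly one of
the $2^n$ sign changes takes a given generic triple into
$\U_B$~\cite[Lemmas~1 and~2]{CC3}. The next lemma is the averaging argument
of~\cite{CC3}. We write $\E_B$ for the mean over $B\in\B$.

\begin{lemma}\label{lem:average}
For every sign-invariant distribution and every measurable $g\ge0$,
\[
 \E\big(g(\K(d),\K\spec(d))\mid d\in\U\big)
 =\E\,\E_B\,g(\kappa_B(d),\kappa_B\spec(d)).
\]
\end{lemma}

\begin{proof}
The function $g(\kappa_B,\kappa_B\spec)$ is unchanged by sign changes.
Averaging over them shows that its integral over $\U_B$ is
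$2^{-n}\E\,g(\kappa_B,\kappa_B\spec)$. Sum over $B$, and divide by the
identity obtained for $g=1$.
\end{proof}

To obtain~\eqref{eq:gauss}, recall that a Gaussian $s\times s$ matrix has
$\Prob\{\sigma(S)\le\eps\}\le2.35\sqrt s\,\eps$~\cite[Theorem~3.3]{SST}.
Hence $\Prob\{h_B(d)\le\eps\}\le Cnm\eps$ and
$\E\ln(1/h_B(d))\le\ln(nm)+C$. Gaussian concentration gives
$\E\|d\|_{12}\le C\sqrt{m+\ln n}$, and Lemma~\ref{lem:average} applies. (The
last estimate of $\E\ln h_B$ in~\cite{CC3} omits a factor~2. This does not
affect~\eqref{eq:source}, which follows from~\eqref{eq:gauss}.)

\subsection{Gaps between lines}

Suppose that $J$ indexes at least two, and finitely many, distinct lines
through the origin of a Euclidean plane. Rotate the line $j$ counterclockwise
until it meets another one. We call the latter $j^+$, and the angle of
rotation $\gamma_j$. The map $j\mapsto j^+$ is a permutation of $J$, and
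$\sum_j\gamma_j=\pi$. We apply this first to the matrices of order $m$ in
$\cS_B(d)$, and then to those of order $m+1$.

\begin{lemma}\label{lem:primal}
Every generic $d$ satisfies $\E_B\,\kappa_B(d)^{-1/2}\le4/(m+1)$.
\end{lemma}

\begin{proof}
Fix a set $J$ of $m+1$ indices. The kernel $W\subset\R^{m+2}$ of $[A_J,b]$ is
a plane. By John's ellipsoid theorem it has an inner product whose norm
satisfies $|x|_W\le\|x\|_1\le\sqrt2\,|x|_W$. For $i\in J$ define $q_i\in W$
by $\langle q_i,x\rangle_W=x_i$. Averaging the inequality
$\sum_{i\in J}|x_i|\le\sqrt2$ over the unit circle of $W$ gives
$\sum_{i\in J}|q_i|_W\le\pi/\sqrt2$. By genericity, no nonzero $x\in W$ has
two zero coordinates in $J$. So the $q_i$ span distinct lines.

Let $j\in J$ and $i=j^+$. Choose $x\in W$ with $x_j=0$ and $\|x\|_1=1$. Then
\[
 |x_i|=|q_i|_W\,|x|_W\sin\gamma_j\le|q_i|_W\,\gamma_j .
\]
The matrix $[A_{J\setminus\{i,j\}},b]$ belongs to
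$\cS_{J\setminus\{j\}}(d)$. It maps the vector of the remaining coordinates
of $x$, whose 1-norm is $1-|x_i|$, to $-x_ia_i$. If $|x_i|\le\frac12$, this
gives $1/\kappa_{J\setminus\{j\}}\le2|x_i|$. If $|x_i|>\frac12$, the same
inequality holds by~\eqref{eq:compare}. By Cauchy--Schwarz,
\[
 \sum_{j\in J}\kappa_{J\setminus\{j\}}^{-1/2}
 \le\sum_{j\in J}\big(2|q_{j^+}|_W\gamma_j\big)^{1/2}
 \le\big(\sqrt2\,\pi^2\big)^{1/2}<4 .
\]
Divide by $m+1$ and average over $J$.
\end{proof}

For the matrices of order $m+1$ we project onto the plane orthogonal to all
but two columns, as is done in~\cite{RV}. The size of the projections is
controlled by the standard symmetrization argument for empirical processes.
We need the contraction principle of Ledoux and Talagrand in the following
form~\cite[Lemma~26.9]{SB}: for a bounded set $V\subset\R^s$ and independent
uniform signs $\epsilon_l$,
\[
 \E\sup_{v\in V}\sum_l\epsilon_l|v_l|\le\E\sup_{v\in V}\sum_l\epsilon_lv_l .
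\]

\begin{lemma}\label{lem:projection}
Let $Y_1,\dots,Y_{2m}$ be exchangeable random vectors in $\R^{m+1}$, any
$m+1$ of which are almost surely linearly independent. Let
$\beta^2=\E|Y_1|^2<\infty$. Then
\[
 \E\dist\big(Y_m,\lin\{Y_1,\dots,Y_{m-1}\}\big)\le\frac{5\beta}{\sqrt m}.
\]
\end{lemma}

\begin{proof}
The case $m=1$ is clear, so let $s=m-1\ge1$. Let $P$ be the orthogonal
projection onto the plane $\{Y_1,\dots,Y_s\}^\perp$. The mean of
$|\langle u,y\rangle|$ over the unit vectors $u$ of this plane is
$\frac2\pi|Py|$. By exchangeability,
\[
 \E|PY_m|=\frac1s\sum_{l=1}^s\E|PY_{s+l}|
 \le\frac{\pi}{2s}\,\E\sup_{|u|=1}\sum_{l=1}^s
 \big(|\langle u,Y_{s+l}\rangle|-|\langle u,Y_l\rangle|\big).
\]
Swapping $Y_l$ with $Y_{s+l}$ preserves the joint law, so the $l$th summand
may be multiplied by an independent sign $\epsilon_l$. The right-hand side is
therefore at most
\[
 \frac\pi s\,\E\sup_{|u|=1}\sum_{l=1}^s\epsilon_l|\langle u,Y_l\rangle|
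 \le\frac\pi s\,\E\Big|\sum_{l=1}^s\epsilon_lY_l\Big|
 \le\frac{\pi\beta}{\sqrt s}\le\frac{5\beta}{\sqrt m}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:dual}
Let $n\ge2m$, let $d$ be generic, and let $\beta^2=\frac1n\sum_j|X_j|^2$.
Then
\[
 \E_B\,h_B\spec(d)^{1/2}\le\Big(\frac{10\pi\beta}{n\sqrt m}\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Order the indices uniformly at random. Let $T$ be the set of the first $m-1$,
let $i$ be the next one, and put $B=T\cup\{i\}$. For $j\notin T$ let $p_j$ be
the projection of $X_j$ onto the plane orthogonal to the columns of $X_T$.
These vectors span $n-m+1$ distinct lines. The distance from $X_i$ to the
span of the other columns of $X_{B\cup\{i^+\}}$ is $|p_i|\sin\gamma_i$. Hence
$h_B\spec(d)\le|p_i|\gamma_i$ by~\eqref{eq:rho}. We have
$\E\gamma_i=\pi/(n-m+1)\le2\pi/n$, and $\E|p_i|\le5\beta/\sqrt m$ by
Lemma~\ref{lem:projection}. Apply Cauchy--Schwarz.
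\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:all}]
By Lemma~\ref{lem:average} it is enough to bound $\E_B\kappa_B^{-1/2}$ and
$\E_B(\kappa_B\spec)^{-1/2}$ for a fixed generic $d$.

Let $n\ge2m$. Since $h_B\le h_B\spec$ and $\beta\le\|d\|_{12}$,
Lemmas~\ref{lem:primal} and~\ref{lem:dual} give
\[
 \big(\E_B\kappa_B^{-1/2}\big)^2
 \le\min\Big\{\frac{16}{m^2},\frac{10\pi}{n\sqrt m}\Big\}\le\frac{32}\Phi .
\]
Since $X$ has rank $m+1\le2m$, we also have
$\beta\le\sqrt{2m/n}\,\|d\|_{22}$. So Lemma~\ref{lem:dual} gives the spectral
bound, with the constant $10\sqrt2\,\pi<46$.

Let $n<2m$. Then $\Phi\le2m^2$, and Lemma~\ref{lem:primal} gives the first
bound. Together with~\eqref{eq:compare} it also gives
\[
 \big(\E_B(\kappa_B\spec)^{-1/2}\big)^2\le16(m+1)^{-3/2}\le46\,n^{-3/2}.
\]
The bounds for the logarithms follow from Jensen's inequality.
\end{proof}

\subsection{A covering by cones}

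The proof of Lemma~\ref{lem:dual} uses only one coordinate of an approximate
kernel vector. Theorem~\ref{th:iid} needs a further factor $m$, which can
come from two sources. The approximate kernel vector may be spread over many
coordinates. If it is not, then different basic columns give different ways
for a new column to make the matrix nearly singular, and their probabilities
add up. The weight $1/D$ below accounts for both effects at once.

The proof of the next lemma adapts the two-cone argument used for conical
densities in geometric measure theory, see~\cite[Lemma~15.14]{Mat}.

\begin{lemma}\label{lem:cone}
Let $(\Omega,\mu)$ be a probability space, and let
$\theta:\Omega\to[0,\pi]$ and $D:\Omega\times\Omega\to(0,\frac12]$ be
measurable. Assume that $D$ is symmetric and satisfies the triangle
inequality. Put
\[
 \Gamma(x,y)=\begin{cases}1/D(x,y)&\text{if }|\theta(x)-\theta(y)|\le D(x,y),\\
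 0&\text{otherwise,}\end{cases}
 \qquad \varphi(x)=\int\Gamma(x,y)\,d\mu(y).
\]
Then $\mu\{\varphi\le\delta\}\le31\,\delta$ for all $\delta>0$.
\end{lemma}

\begin{proof}
Let $F=\{\varphi\le\delta\}$. For $x\in F$ and $r>0$, the truncated cone
\[
 V(x,r)=\{z:|\theta(x)-\theta(z)|\le D(x,z)\le r\}
\]
has measure at most $r\delta$. For $x\in F$ define
\[
 H=H(x)=\sup\big\{D(x,y): y\in F,\ |\theta(x)-\theta(y)|\le\tfrac14D(x,y)\big\}.
\]
The point $y=x$ is admissible, so $0<H\le\frac12$. Choose an admissible $y$
with $D(x,y)\ge\frac23H$. Let $I_x$ be the open interval with center
$\theta(x)$ and radius $H/4$. We claim that
\begin{equation}\label{eq:twocones}
 F\cap\theta^{-1}(I_x)\subset V(x,H)\cup V(y,\tfrac54H).
\end{equation}
Let $z$ belong to the left-hand side. Then $D(x,z)\le H$, since otherwise $z$
would be admissible and contradict the definition of $H$. If
$D(x,z)\ge H/4$, then $z\in V(x,H)$. If $D(x,z)<H/4$, then
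\[
 |\theta(y)-\theta(z)|\le\tfrac14D(x,y)+\tfrac14H\le D(x,y)-\tfrac14H
 \le D(y,z)\le\tfrac54H .
\]
This proves~\eqref{eq:twocones}.

Let $\nu$ be the image under $\theta$ of the restriction of $\mu$ to $F$.
By~\eqref{eq:twocones},
$\nu(I_x)\le\frac94\delta H=\frac92\delta\,{\rm length}(I_x)$. The measure
$\nu$ is carried by the open set
$O=\bigcup_{x\in F}I_x\subset[-\frac18,\pi+\frac18]$. A compact subset of $O$
is covered by finitely many $I_x$, and in a minimal such cover no point lies
in three intervals. Its measure is thus at most
$9\delta(\pi+\frac14)\le31\delta$. By inner regularity,
$\mu(F)=\nu(O)\le31\delta$.
\end{proof}

We now choose $\theta$ and $D$. Fix $\eps>0$ and an $(m+1)\times(m-1)$ matrix
$T$ with linearly independent columns. Parametrize by arc length the unit
circle of the plane orthogonal to these columns, as
$\theta\mapsto u(\theta)$. This can be done measurably in $T$. Every $x$
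outside the range of $T$ has a unique expression
\[
 x=\lambda(x)\big(u(\theta(x))+Tv(x)\big),\qquad
 \lambda(x)\ne0,\quad\theta(x)\in[0,\pi),\quad v(x)\in\R^{m-1},
\]
and $|\lambda(x)|$ is its distance to that range. Put
\[
 \Delta(x,y)=\|v(x)-v(y)\|_1+\frac1{|\lambda(x)|}+\frac1{|\lambda(y)|},\qquad
 D(x,y)=\min\{\eps\Delta(x,y),\tfrac12\}.
\]
This $D$ satisfies the hypotheses of Lemma~\ref{lem:cone}. Let $\Gamma_T$ be
the resulting kernel. The reason for the definition of $\Delta$ is that the
vector $\zeta=\big(v(y)-v(x),\,1/\lambda(x),\,-1/\lambda(y)\big)$ satisfies
\begin{equation}\label{eq:zeta}
 [T,x,y]\,\zeta=u(\theta(x))-u(\theta(y)),\qquad\|\zeta\|_1=\Delta(x,y).
\end{equation}

\begin{lemma}\label{lem:overlap}
Let $S=[y_1,\dots,y_m,y]$ be invertible. Let $T_i$ be $[y_1,\dots,y_m]$
without its $i$th column, let $p_i$ be the distance from $y_i$ to the range
of $T_i$, and let $\omega_i=\min\{\eps/p_i,1/m\}$. Then the sum
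\[
 \sum_{i=1}^m\omega_i\,\Gamma_{T_i}(y_i,y)
\]
is at most $4$, and it vanishes unless $\rho(S)\le\eps$.
\end{lemma}

\begin{proof}
Let $I$ be the set of indices of the nonzero terms. For $i\in I$ take
$T=T_i$, and put
\[
 \Delta_i=\Delta(y_i,y),\qquad \alpha_i=|\theta(y_i)-\theta(y)|,\qquad
 \xi_i=u(\theta(y_i))-u(\theta(y)).
\]
Then $|\xi_i|\le\alpha_i\le\min\{\eps\Delta_i,\frac12\}$.
By~\eqref{eq:zeta}, $\|S^{-1}\xi_i\|_1=\Delta_i$. So $\xi_i\ne0$ and
$\rho(S)\le\eps$, which proves the second assertion.

Let $R_1,\dots,R_{m+1}$ be the rows of $S^{-1}$. Both $R_i$ and $R_{m+1}$ lie
in the plane orthogonal to $T_i$. The first is orthogonal to $u(\theta(y))$
and the second to $u(\theta(y_i))$. So the line of $R_{m+1}$ makes the angle
$\alpha_i$ with that of $R_i$, and the angle $\alpha_i/2$ with that of the
chord $\xi_i$. For any $i,l\in I$, the lines of $R_l$ and $\xi_i$ therefore
make an angle of at most $3/4$. Hence
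\[
 \Delta_i\ge\sum_{l\in I}|\langle R_l,\xi_i\rangle|
 \ge\frac{|\xi_i|}2\sum_{l\in I}|R_l| .
\]
By~\eqref{eq:zeta} we also have
$1/p_i=|\langle R_i,\xi_i\rangle|\le|R_i||\xi_i|$. It follows that
$\sum_{i\in I}1/(p_i\Delta_i)\le2$. Finally, for $i\in I$,
\[
 \omega_i\,\Gamma_{T_i}(y_i,y)=\omega_i\max\Big\{\frac1{\eps\Delta_i},2\Big\}
 \le\frac1{p_i\Delta_i}+\frac2m .\qedhere
\]
\end{proof}

\subsection{Independent columns}

\begin{lemma}\label{lem:psi}
Let $Y_1,Y_2,\dots$ be i.i.d.\ unit vectors in $\R^{m+1}$ with law $\mu$, any
$m+1$ of which are almost surely linearly independent. For
$0<\eps\le m^{-3/2}$, the random variable
\[
 \psi_\eps=\mu\{y:\rho([Y_1,\dots,Y_m,y])\le\eps\}
\]
satisfies $\E\,\psi_\eps^{-1/3}\le15\,(\eps m^{3/2})^{-1/3}$.
\end{lemma}

\begin{proof}
Take $y_i=Y_i$ in Lemma~\ref{lem:overlap} and integrate over $y$. Almost
surely,
\[
 \psi_\eps\ge\frac14\sum_{i=1}^m\omega_i\varphi_i,\qquad
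 \varphi_i=\int\Gamma_{T_i}(Y_i,y)\,d\mu(y).
\]
Given $T_i$, the vector $Y_i$ has law $\mu$. So Lemma~\ref{lem:cone} yields
$\Prob\{\varphi_i\le\delta\}\le31\delta$, and hence
$\E\varphi_i^{-1/2}\le\int_0^\infty\min\{1,31x^{-2}\}\,dx=2\sqrt{31}$. By
Lemma~\ref{lem:projection},
\[
 \E\frac1{m\omega_i}\le1+\frac{\E p_i}{m\eps}\le\frac6{\eps m^{3/2}} .
\]
The convexity of $x^{-1/3}$ and H\"older's inequality now give
\begin{align*}
 \E\,\psi_\eps^{-1/3}
 &\le\frac{4^{1/3}}m\sum_{i=1}^m\E(m\omega_i\varphi_i)^{-1/3}\\
 &\le\frac{4^{1/3}}m\sum_{i=1}^m\Big(\E\frac1{m\omega_i}\Big)^{1/3}
   \big(\E\varphi_i^{-1/2}\big)^{2/3}
 \le\Big(\frac{4\cdot6\cdot124}{\eps m^{3/2}}\Big)^{1/3},
\end{align*}
and $4\cdot6\cdot124<15^3$.
\end{proof}

For the upper bounds we use two standard facts. A uniform unit vector $\xi$
in $\R^N$ satisfies
\begin{equation}\label{eq:slab}
 \Prob\{|\xi_1|\le x\}\le\sqrt N\,x ,
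\end{equation}
and, for $N=m+3$, its first $m+1$ coordinates form a uniform point of the
unit ball. The next proof tests the inverse on a random vector, as
in~\cite{SST}.

\begin{lemma}\label{lem:ball}
Let $s\le N$, and let the columns of the $s\times s$ matrix $S$ be the first
$s$ coordinates of independent uniform unit vectors in $\R^N$. Then
$\Prob\{\rho(S)\le\eps\}\le4N^{3/2}\eps$.
\end{lemma}

\begin{proof}
Let $G$ be an $N\times s$ Gaussian matrix with column norms $\chi_i$. We may
take $S$ to be the first $s$ rows of $G\diag(1/\chi_i)$. Let $v$ be a unit
vector orthogonal to rows $2,\dots,s$ of $G$, chosen as a function of these
rows, and let $g$ be its inner product with row~1. Then
\[
 \|S^{-1}e_1\|_1=\frac1{|g|}\sum_i\chi_i|v_i|\le\frac{\|G\|_F}{|g|}.
\]
By the rotational invariance of row~1, the ratio $g/\|G\|_F$ is distributed
as a coordinate of a uniform unit vector in $\R^{sN}$. So~\eqref{eq:slab}
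gives $\Prob\{\|S^{-1}e_1\|_1\ge t\}\le N/t$.

The law of $S$ is invariant under orthogonal maps on the left, so the same
bound holds with an independent uniform unit vector $\xi\in\R^s$ in place of
$e_1$. Given $S$, there is a sign vector $\epsilon$ with
$|S^{-{\rm T}}\epsilon|=1/\rho(S)$. By~\eqref{eq:slab}, with probability at
least $\frac12$ over $\xi$,
\[
 \|S^{-1}\xi\|_1\ge|\langle S^{-{\rm T}}\epsilon,\xi\rangle|
 \ge\frac1{2\sqrt s\,\rho(S)} .
\]
Therefore $\frac12\Prob\{\rho(S)\le\eps\}\le2N\sqrt s\,\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:iid}]
Put $k=n-m$, $t_1=km^{3/2}$ and $Y_j=X_j/|X_j|$. For $j\notin B$, the
definition of $\rho$ gives
$\rho(X_{B\cup\{j\}})\le\|d\|_{12}\,\rho(Y_{B\cup\{j\}})$. So
$\kappa_B(d)<t$ forces $\rho(Y_{B\cup\{j\}})>1/t$ for all $k$ such indices.
These events are independent given $Y_B$. By Lemma~\ref{lem:average},
\begin{equation}\label{eq:product}
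 P(t):=\Prob\{\K(d)<t\mid d\in\U\}\le\E(1-\psi_{1/t})^k
 \le\E\,e^{-k\psi_{1/t}} .
\end{equation}
Since $e^{-x}\le x^{-1/3}$, Lemma~\ref{lem:psi} gives
$P(t)\le15(t/t_1)^{1/3}$ for $t\ge m^{3/2}$. For all $t$,
Lemmas~\ref{lem:average} and~\ref{lem:primal} and Markov's inequality give
$P(t)\le4\sqrt t/m$. Splitting the integral at $m^{3/2}$, we obtain
\begin{align*}
 \ln t_1-\E(\ln\K(d)\mid d\in\U)&\le\int_0^{t_1}P(t)\,\frac{dt}t
 \le8m^{-1/4}+\int_0^1\min\{1,15x^{1/3}\}\,\frac{dx}x\\
 &\le8+3+3\ln15<20 .
\end{align*}

Now let $t\ge t_1$ and $x=t_1/(30^3t)$. By Lemma~\ref{lem:psi} and Markov's
inequality, $k\psi_{1/t}\ge x$ with probability at least $\frac12$.
Then~\eqref{eq:product} gives $1-P(t)\ge\frac12(1-e^{-x})\ge x/4$. This
proves~(i).

The distribution in~(ii) is sign-invariant and has $\|d\|_{12}\le1$.
Lemma~\ref{lem:ball}, with $N=m+3$, applies to each matrix in $\cS_B(d)$. So
\[
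 \Prob\{\K(d)\ge t\mid d\in\U\}\le\frac{4(n+1)(m+3)^{3/2}}t,
\]
and integrating this tail bounds the expectation.
\end{proof}

\begin{remark}
By Jensen's inequality, Lemma~\ref{lem:psi} gives
$\Prob\{\rho(S)\le\eps\}\ge15^{-3}m^{3/2}\eps$ for $\eps\le m^{-3/2}$ and for
every almost surely invertible $S$ of order $m+1$ with i.i.d.\ unit columns.
For such matrices this is a uniform version of the theorem of~\cite{GM}. Its
dependence on $m$ is optimal by Lemma~\ref{lem:ball}.
\end{remark}

\subsection{Parallel constraints}

In this subsection we assume that $n\ge m^3\ln(m+2)$. Fix a parameter
$0<w\le1$ and put
\[
 \eta=\frac wn,\qquad Q=\Big\lceil\frac nm\Big\rceil\le\frac{2n}m,\qquad
 t_0=\frac{n\sqrt m}{w}.
\]
Let $\be=(1,0,\dots,0)\in\R^{m+1}$ be the direction of the cost coordinate.
Let $U_0,\dots,U_Q$ be independent and uniform in the unit ball of
$\R^{m+1}$. We define a random triple $d^0$. Its right-hand side consists of
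the last $m$ coordinates of $U_0$, and its columns are
\[
 X_j=U_q+l\eta\,\be\qquad\text{for }j=(q-1)m+l\le n,\quad1\le l\le m .
\]
The indices with a common $q$ form a \emph{bundle}. Their dual constraints
$a_j\T y\le c_j$ are parallel and equally spaced. We call $B\in\B$
\emph{transversal} if it has at most one index in each bundle.

\begin{lemma}\label{lem:bundles}
For every transversal $B$ and every $\eps>0$,
\[
 \Prob\{h_B(d^0)\le\eps\}\le C\min\{mt_0\eps,\ t_0\eps+w\}.
\]
\end{lemma}

\begin{proof}
All shifts $l\eta$ are at most $m/n$. Consider at most $m+1$ of the $U_q$,
with distinct $q$, each possibly shifted. Their joint density is at most
$(1+m/n)^{(m+1)^2}\le e^4$ times that of independent uniform points in the
centered ball of radius $1+m/n$. By Lemma~\ref{lem:ball}, a square matrix $S$
formed from such vectors, or from their last $m$ coordinates, satisfies
\begin{equation}\label{eq:single}
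 \Prob\{\rho(S)\le\eps\}\le Cm^{3/2}\eps .
\end{equation}
Let $u$ be a unit normal to the columns of $X_B$, and let
$u_0=\langle u,\be\rangle$. For centered balls the normal line is uniformly
distributed, so the same comparison gives
\begin{equation}\label{eq:normal}
 \Prob\{|u_0|\le x\}\le C\sqrt m\,x,\qquad \E|u_0|\le C/\sqrt m .
\end{equation}

Almost surely $A_B$ is invertible, and then each $v\in\R^{m+1}$ is uniquely
of the form $X_Bz(v)+r(v)\be$. Here $\|z(v)\|_1\le|v|/\rho(A_B)$ and
$r(v)=\langle u,v\rangle/u_0$. If $r(x)\ne0$, then
\begin{equation}\label{eq:inverse}
 [X_B,x]^{-1}v=\big(z(v),0\big)+\frac{r(v)}{r(x)}\big(-z(x),1\big).
\end{equation}
We divide $\cS_B(d^0)$ into three families, and bound for each the
probability that it contains a matrix with $\rho\le\eps$.

\emph{The matrices of order $m$.} By~\eqref{eq:single} the probability is at
most $Cm^{5/2}\eps\le Ct_0\eps$.

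\emph{The matrices $[X_B,X_j]$ with $j$ in a bundle that meets $B$.} Here
$z(X_j)$ is a coordinate vector and $|r(X_j)|\ge\eta$. By~\eqref{eq:inverse},
\[
 \frac1{\rho([X_B,X_j])}\le\frac1{\rho(A_B)}+\frac2{\eta|u_0|}.
\]
The right-hand side does not depend on $j$, so no union bound is needed.
By~\eqref{eq:single} and~\eqref{eq:normal}, the probability is at most
$C(m^{3/2}+\sqrt m/\eta)\eps\le Ct_0\eps$.

\emph{The matrices $[X_B,X_j]$ with $j$ in a bundle $q$ that misses $B$.} A
union bound with~\eqref{eq:single} gives $Cnm^{3/2}\eps\le Cmt_0\eps$. This
proves the first bound of the lemma. For the second, note that $U_q$ is
independent of $X_B$. By~\eqref{eq:slab} and~\eqref{eq:normal},
\[
 \Prob\{|r(U_q)|<2m\eta\}\le2m\eta\sqrt{m+3}\;\E|u_0|\le Cm\eta .
\]
So, outside an event of probability at most $CQm\eta\le Cw$, we have
$|r(U_q)|\ge2m\eta$ for all bundles that miss $B$. For $j$ in such a bundle,
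$z(X_j)=z(U_q)$ and $|r(X_j)|\ge|r(U_q)|/2$. Comparing~\eqref{eq:inverse} for
$x=X_j$ and for $x=U_q$, we find
\[
 \frac1{\rho([X_B,X_j])}\le\frac3{\rho(A_B)}+\frac2{\rho([X_B,U_q])}.
\]
Thus $\rho([X_B,X_j])\le\eps$ forces $\rho\le5\eps$ for $A_B$ or for one of
at most $Q$ matrices $[X_B,U_q]$. By~\eqref{eq:single} this has probability
at most $CQm^{3/2}\eps\le Ct_0\eps$.
\end{proof}

To treat the two norms together, put
\[
 Z_B(d)=\frac{\|d\|_{12}+\sqrt{m/n}\,\|d\|_{22}}{n\sqrt m\;h_B(d)}.
\]
Since $h_B\le h_B\spec$,
\begin{equation}\label{eq:Z}
 \kappa_B(d)\le n\sqrt m\,Z_B(d),\qquad\kappa_B\spec(d)\le n^{3/2}Z_B(d).
\end{equation}

\begin{lemma}\label{lem:exist}
Let $n\ge m^3\ln(m+2)$. There is a generic triple $d$ with
$\E_B\ln Z_B(d)\le\ln\ln(m+2)+C$. There is also a generic triple $d$ with
$Z_B(d)\le C$ for at least half of the sets $B\in\B$.
\end{lemma}

\begin{proof}
The triple $d^0$ need not be generic, so we perturb it. Let $\tau=w^2n^{-3}$,
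and take $n+1$ further independent uniform points in the ball of radius
$\tau$ in $\R^{m+1}$. Add $n$ of them to the columns of $d^0$, and add the
last $m$ coordinates of the remaining one to its right-hand side. Call the
result $d$. Since $\rho$ is a distance, $|h_B(d)-h_B(d^0)|\le\tau$.

By~\eqref{eq:slab}, a given column of a matrix in $\cS_B(d)$ is within $x$ of
the span of the others with probability at most $\sqrt{m+3}\,x/\tau$.
By~\eqref{eq:rho} and a union bound, for every $B\in\B$,
\begin{equation}\label{eq:crude}
 \Prob\{h_B(d)\le\eps\}\le Cn^4\eps/\tau .
\end{equation}
In particular, $d$ is almost surely generic.

Next we bound the numerator $L(d)$ of $Z_B(d)$. Clearly $\|d\|_{12}\le3$. Let
$U=[U_1,\dots,U_Q]$. Multiplying its columns by independent $\chi$ variables
with $m+3$ degrees of freedom produces a Gaussian matrix. The expected
spectral norm of the latter is at most $\sqrt{m+1}+\sqrt Q$, and
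$\E\chi\ge\sqrt m$. Jensen's inequality gives $\E\|U\|_{22}\le C\sqrt{Q/m}$.
Moreover,
\[
 \|d\|_{22}\le\sqrt m\,\|U\|_{22}+\sqrt n\,(m\eta+\tau)+2
 \le\sqrt m\,\|U\|_{22}+4 .
\]
It follows that $\E L(d)\le C$.

Now let $B$ be uniform in $\B$ and independent of $d$, and put
$F(t)=\Prob\{h_B(d)\le1/t\}$. The probability that $B$ is not transversal is
at most $\binom m2\frac{m-1}{n-1}\le\frac{m^3}{2n}$. Apply
Lemma~\ref{lem:bundles} with $\eps=1/t+\tau$. As $mt_0\tau\le1/n$ and
$t_0\tau\le w$, we get
\begin{equation}\label{eq:F}
 F(t)\le\frac{m^3}{2n}+C\min\Big\{\frac{mt_0}t+\frac1n,\ \frac{t_0}t+w\Big\}.
\end{equation}

For the first assertion take $w=1/\ln(m+2)$. Then $mt_0\le n^2$ and
$\tau\ge n^{-5}$. We use the second entry of the minimum in~\eqref{eq:F} on
$[t_0,mt_0]$, the first on $[mt_0,n^9]$, and~\eqref{eq:crude} beyond $n^9$.
This gives
\[
 \E\ln\frac1{h_B(d)}\le\ln t_0+\int_{t_0}^\infty F(t)\,\frac{dt}t
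 \le\ln t_0+C\Big(1+w\ln m+\frac{m^3\ln n}n\Big)\le\ln t_0+C .
\]
For the last step, note that $\ln n\le4\ln m$ if $n\le m^4$, and
$m^3\le n^{3/4}$ otherwise. Since $\E\ln L(d)\le C$, we conclude that
$\E\ln Z_B(d)\le\ln(1/w)+C$. Some generic realization of $d$ does at least as
well as this mean.

For the second assertion, note that $m^3/(2n)\le1/(2\ln3)<0.46$.
By~\eqref{eq:F}, $F(t_0/w)\le0.48$ when $w$ is a sufficiently small absolute
constant. By Markov's inequality, $L(d)\le C$ with probability at least
$0.98$. So $Z_B(d)\le C$ with probability at least $\frac12$ over the pair
$(d,B)$, and we again fix a suitable realization of $d$.
\end{proof}

\subsection{Duality}

It remains to transfer the example to the case of small $n-m$. We do so with
a quantitative form of linear programming duality.

\begin{lemma}\label{lem:duality}
Let $d$ be a generic triple with $m$ equations and $n$ variables. There is a
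generic triple $d'$ with $n-m$ equations and $n$ variables such that, for
every $B\in\B$ with complement $N$,
\[
 \kappa_N\spec(d')\le6\,\kappa_B\spec(d).
\]
\end{lemma}

\begin{proof}
Let the rows of $A'$ be an orthonormal basis of $\ker A$, and let $P$ be the
orthogonal projection onto $\ker A$. By genericity, $Pc\ne0$ and $b\ne0$. Put
$\hat c=Pc/|Pc|$ and $b'=A'\hat c$. Let $c'$ be a unit vector orthogonal to
$\ker A$ such that $Ac'$ is a multiple of $b$. Set $d'=(A',b',c')$. Its
matrix of columns $X'$ has orthonormal rows, and $|b'|=1$. So
$\|d'\|_{22}\le\sqrt2$. With $\kappa=\kappa_B\spec(d)\ge1$, it is enough to
prove that $\sigma(S)\ge1/(4\kappa)$ for all $S\in\cS_N(d')$.

Let $S=X'_{N\cup\{i\}}$ with $i\in B$. For a unit vector $y$, put
$x=(X')\T y$. Then $|x|=1$, $S\T y=x_{N\cup\{i\}}$, and $Ax=\lambda b$ for
some $\lambda$. The identity
\[
 A_{B\setminus\{i\}}x_{B\setminus\{i\}}-\lambda b=-A_{N\cup\{i\}}x_{N\cup\{i\}}
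\]
gives $|x_{B\setminus\{i\}}|\le\kappa|x_{N\cup\{i\}}|$. Hence
$1\le2\kappa|S\T y|$.

Let $S=[A'_{N\setminus\{j\}},b']$ with $j\in N$. Take $\lambda\in\R$ and
$x\in\R^n$ supported on $N\setminus\{j\}$, and put $f=Px+\lambda\hat c$. Then
$|f|=|A'x+\lambda b'|$. The vector $x-f$ lies in the row space of $X$, say
$x-f=X\T y$. As $x$ vanishes on $B\cup\{j\}$, we have
$X_{B\cup\{j\}}\T y=-f_{B\cup\{j\}}$, and so $|x-f|\le\kappa|f|$. Therefore
$|x|\le2\kappa|f|$ and $|\lambda|\le|f|+|x|\le3\kappa|f|$, which gives
$|(x,\lambda)|\le4\kappa|f|$.

Finally, let $S=A'_N$. For $x$ supported on $N$, put $f=Px$ and write
$x-f=A\T y$. Then $A_B\T y=-f_B$, and as before
$|x|\le2\kappa|f|=2\kappa|A'x|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:example}]
Apply Lemma~\ref{lem:exist} with $\ell$ in place of $m$. Let $d^*$ be its
first triple for part~(i), and its second for part~(ii). If $\ell=m$, put
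$\bar d=d^*$ and $N=B$. Otherwise let $\bar d$ be the triple that
Lemma~\ref{lem:duality} associates with $d^*$, and let $N$ be the complement
of $B$. In both cases $\bar d$ is generic with $m$ equations, and
\[
 \kappa_N\spec(\bar d)\le6\,n^{3/2}Z_B(d^*),\qquad
 \kappa_N(\bar d)\le24\,\Phi\,Z_B(d^*).
\]
In the first case this follows from~\eqref{eq:Z}. In the second we also
use~\eqref{eq:compare} and the inequality $n^2\le4m^2$.

By continuity there is a radius $\delta>0$ with the following property. If
the columns and the right-hand side of $d$ are within $\delta$ of those of
$\bar d$, then $d$ is generic, and $\kappa_N(d)\le2\kappa_N(\bar d)$ and
$\kappa_N\spec(d)\le2\kappa_N\spec(\bar d)$ for all $N\in\B$. Draw these
$n+1$ vectors independently and uniformly from the corresponding balls, and
multiply the columns by independent uniform signs. The resulting distribution
is sign-invariant, has a density, and has independent columns. By
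Lemma~\ref{lem:average} it satisfies the stated bounds. A uniformly random
permutation of the columns makes them exchangeable, and does not change any
mean over $\B$.
\end{proof}

\end{document}
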